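\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Excess-Risk Bound\\ for Noise-Augmented Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized smoothing is usually applied to a classifier that was trained on noisy inputs. Pal and Sulam (2023) bounded the accuracy lost in this two-stage procedure, for arbitrary binary data on a bounded domain. We give a short proof of their bound. A classifier is itself a score with the largest possible margin, so smoothing is a special case of the operation that models training. One elementary lemma about a single ball then covers both stages and both labels, and the bound follows by applying it twice. The proof gives slightly more than the original statement, including the correct shrinkage radius for negative regions. We also give direct proofs, in every dimension, of the two accompanying theorems, which show that noise augmentation can hurt and that it can help.
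\end{abstract}

\section{Introduction}\label{sec:intro}
Small perturbations of an input can change the prediction of an accurate classifier. Randomized smoothing \citep{lecuyer,cohen} defends against this by returning the majority prediction over noisy copies of the input. The vote comes with a robustness certificate, but it costs accuracy on clean data. To limit the cost, the underlying classifier is normally trained with noise as well.

\citet{pal} studied the combined effect of these two uses of noise. Their main result, Theorem~4.2, bounds the excess risk of the final classifier for every distribution on a bounded domain. Its proof, in their Appendix~E, passes through five successively defined sets for the training stage and five more for the smoothing stage. It then inscribes a ball in the last set and decomposes the risk by region, prediction and label. We know of no other proof. We keep its basic estimate, a lower bound on a convolution by the noise mass of a ball, and show that one lemma can replace the rest of the construction.

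This paper makes three contributions:
\begin{enumerate}
\item We prove the bound by two applications of that lemma. The complete argument is Appendix~\ref{app:main}, which uses only the definitions in Section~\ref{sec:prelims}.
\item The same argument treats negative regions and tied votes, which the original proof does not work out. It also allows overlapping balls, each with its own margin.
\item We prove the two accompanying existence theorems by comparing volumes, without computing any decision boundary.
\end{enumerate}

Section~\ref{sec:prelims} fixes notation. The results appear informally in Section~\ref{sec:main} and precisely in Section~\ref{sec:details}, under the same theorem numbers as in \citet{pal}. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and limitations, and the appendices contain the proofs.

\section{Preliminaries and Setup}\label{sec:prelims}
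We use the model of \citet{pal}. The input $X$ has a density $p_X$ on a bounded domain $\X\subset\R^d$, and $p_X(S)=\PP(X\in S)$. The label $Y\in\{0,1\}$ has conditional probability $h(x)=\PP(Y=1\mid X=x)$, extended by zero outside $\X$. A \emph{score} is a measurable map $f\colon\R^d\to[0,1]$, and a \emph{classifier} is a score with values in $\{0,1\}$. A classifier $g$ has risk $R(g)=\PP(g(X)\ne Y)$. With $\psi(z)=\one[z\ge\frac12]$, the Bayes classifier is $\psi(h)$. We write $B(c,\omega)$ for the \emph{open} Euclidean ball, which is empty when $\omega\le0$.

A noise density $p_\theta$ is \emph{nice} if $p_\theta(u)\ge p_\theta(v)$ whenever $\|u\|\le\|v\|$. Centered isotropic Gaussians and uniform distributions on centered balls are nice. For $U\sim p_\theta$, define
\[
(T_\theta f)(x)=\psi\big((f*p_\theta)(x)\big)=\psi\big(\E f(x+U)\big).
\]
The parameter $\theta=0$ stands for $U=0$, so that $T_0f=\psi(f)$. Training with noise $p_\alpha$ is modeled as producing the classifier $T_\alpha h$. Smoothing a classifier $g$ with noise $p_\beta$ produces the majority vote ${\rm Smooth}_\beta(g)=T_\beta g$, with ties going to the label $1$. The \emph{excess risk} of the two stages together is
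\[
\Delta_{\alpha,\beta}(h)=R(T_\beta T_\alpha h)-R(\psi(h)).
\]

\begin{definition}[Margin and shrinkage radius]
Let $0\le\tau\le\frac12$. A score $f$ has \emph{label $y$ with margin $\tau$} on a set if $\psi(f)=y$ and $|f-\frac12|\ge\tau$ throughout that set. The \emph{shrinkage radius} at this margin is
\[
r_\theta(\tau)=\min\big\{r\ge0:\ (\tfrac12+\tau)\,\PP(\|U\|\le r)\ge\tfrac12\big\},\qquad U\sim p_\theta,
\]
where $\min\emptyset=\infty$. Equivalently, $r_\theta(\tau)=\sqrt{\Psi_\theta^{-1}\big(\frac{0.5}{0.5+\tau}\big)}$, where $\Psi_\theta^{-1}$ is the quantile function of $\|U\|^2$.
\end{definition}

\section{Main Results}\label{sec:main}
We first describe the three theorems of \citet{pal} in words. Two of them involve the \emph{interference distance}, which measures how far apart the regions with Bayes label $1$ are.

\begin{theorem}[Augmentation can hurt]
For some distributions with large interference distance, $\Delta_{0,\beta}<\Delta_{\alpha,\beta}$ at all positive noise levels $\alpha,\beta$ below that distance.
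\end{theorem}

In the examples, training with noise moves each positive region into its own interior, which can only remove correct votes. The main theorem limits the damage for every distribution.

\begin{theorem}[Upper bound]\label{thm:informal}
The excess risk is at most the probability that $X$ falls outside a union of balls. Each of these is obtained from a ball on which $h$ has one label with margin $\tau$, by reducing its radius by $r_\alpha(\tau)+r_\beta(\frac12)$.
\end{theorem}

The two terms in this reduction have the same origin. If a score has margin $\tau$ on a ball, then $T_\theta$ keeps its label on the concentric ball whose radius is smaller by $r_\theta(\tau)$. The output of $T_\theta$ takes only the values $0$ and $1$, so it has margin $\frac12$, and the same fact applies again:
\[
\underbrace{B(c,\omega)}_{\text{label $y$, margin }\tau}
\ \xrightarrow{\ T_\alpha\ }\
\underbrace{B\big(c,\omega-r_\alpha(\tau)\big)}_{\text{label $y$, margin }1/2}
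\ \xrightarrow{\ T_\beta\ }\
\underbrace{B\big(c,\omega-r_\alpha(\tau)-r_\beta(\tfrac12)\big)}_{\text{label }y}.
\]
Although this guarantee weakens as the training noise grows, the risk itself may improve.

\begin{theorem}[Augmentation can help]
For some distributions with small interference distance, there are $\alpha,\beta>0$ with $\Delta_{\alpha,\beta}<\Delta_{0,\beta}$.
\end{theorem}

\section{Detailed Results}\label{sec:details}
In both of our constructions, $\{\psi(h)=1\}$ consists of finitely many disjoint convex regions. The \emph{lower} and \emph{upper} interference distances $\underline\zeta_h$ and $\overline\zeta_h$ are the smallest and largest distances between two distinct regions.

\subsection{Large Separation Regime}
As in the original, the harmful examples are unions of balls.

\begin{restatable}{theorem}{hurts}\label{thm:hurts}
Let $p_\theta={\rm Unif}(B(0,\theta))$. For every $d\ge1$ and $\zeta>0$ there is a nonempty family $\HH_1$, with $\underline\zeta_h=\zeta$ for all $h\in\HH_1$, such that
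\[
\Delta_{0,\beta}(h)<\Delta_{\alpha,\beta}(h)
\]
for all $h\in\HH_1$, all $\alpha,\beta\in(0,\zeta)$, and every density $p_X$ that is positive on the domain.
\end{restatable}

The proof, in Appendix~\ref{app:hurts}, does not need the shifted distribution functions and their inverses that the original develops. We turn to the main theorem, which is proved independently in Appendix~\ref{app:main} and assumes no separation.

\begin{restatable}{theorem}{mainbound}\label{thm:main}
Let $p_\alpha,p_\beta$ be nice. For any family of balls $B(c_k,\omega_k)$ such that $h$ has label $y_k$ with margin $\tau_k$ on the $k$-th ball,
\begin{equation}\label{eq:union}
\Delta_{\alpha,\beta}(h)\le1-p_X\Big(\bigcup_kB\big(c_k,\ \omega_k-r_\alpha(\tau_k)-r_\beta(\tfrac12)\big)\Big).
\end{equation}
In particular, let $\{I_k\}$ partition $\X$ into regions on which $\psi(h)$ is constant. For any $\tau\in[0,\frac12]$ and any choice of balls $B(c_k,\omega_k)\subseteq\{x\in I_k:|h(x)-\frac12|\ge\tau\}$,
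\begin{equation}\label{eq:sum}
\Delta_{\alpha,\beta}(h)\le1-\sum_kp_X\Big(B\big(c_k,\ (\omega_k-r_\alpha(\tau)-r_\beta(\tfrac12))_+\big)\Big).
\end{equation}
\end{restatable}

\paragraph{Recovering the Original Statement.}
Inequality~\eqref{eq:sum} is Theorem~4.2 of \citet{pal}, with one change. For negative regions, where $\psi(h)=0$, they use $\sqrt{\Psi_\alpha^{-1}(0.5/(0.5-\tau))}$ in place of $r_\alpha(\tau)$. The two agree at $\tau=0$. For $\tau>0$ their quantile level exceeds $1$, which appears to be a sign error. Correcting the sign gives exactly \eqref{eq:sum}. Reading the quantile as $\infty$, or capping its level at $1$, gives a shrinkage radius at least as large as ours, so \eqref{eq:sum} implies those versions too. It also covers closed balls, since $p_X$ gives no mass to spheres.

For a scale family $p_\theta(u)=\theta^{-d}p_1(u/\theta)$, such as the Gaussian or uniform family, we have $r_\theta(\tau)=\theta\,r_1(\tau)$. Both bounds are then nondecreasing in $\alpha$ and $\beta$, which gives the monotone form in their Theorem~3.2.

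\subsection{Small Separation Regime}
For the helpful examples we put a thin positive region between two large ones. The thin region is erased by smoothing alone. Training with noise lets its neighbors fill the gaps on either side, and it then survives the vote.

\begin{restatable}{theorem}{helps}\label{thm:helps}
Let $p_\theta={\rm Unif}(B(0,\theta))$ and $\X=B(0,\frac12)\subset\R^d$. For every $0<\zeta<\frac1{4d}$ there are a nonempty family $\HH_2$ and a positive density $p_X$ on $\X$ such that every $h\in\HH_2$ has $\overline\zeta_h=\zeta$ and
\[
\Delta_{\alpha,\beta}(h)<\Delta_{0,\beta}(h)\qquad\text{for }\alpha=\tfrac14,\ \beta=\tfrac\zeta4.
\]
\end{restatable}

The proof is in Appendix~\ref{app:helps}. The original derives four sufficient conditions and then considers a one-dimensional example with uniform $p_X$. Its statement allows $p_X$ to be chosen, and we use that freedom to treat every dimension at once.

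\section{Related Work}\label{sec:related}
The certificates for randomized smoothing go back to \citet{lecuyer} and \citet{cohen}. \citet{gao} showed that enough noise reduces the set of realizable hypotheses. \citet{mohapatra} showed that smoothing can shrink decision regions, by comparing them with enclosing balls and cones. The closest work is \citet{pal}. The model, the three theorems, the estimate of a convolution by $\frac12+\tau$ times the noise mass of a ball, and the ideas of separated balls and of filling a narrow gap are all theirs. Our simplification lies in stating that estimate so that its conclusion is again an instance of its hypothesis, for either label, and in starting from a ball so that no other shape has to be tracked.

Repeated convolution and thresholding is also the scheme of \citet{mbo} for motion by mean curvature. Following a ball through one step, and comparing a convex set with a half-space, are standard devices in that subject. See \citet[Section~3.1]{bulanyi} for estimates on balls, and \citet{song} for threshold dynamics with finite propagation speed. Our lemma is an elementary statement of this kind. None of our proofs relies on a result from the works cited here.

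\section{Conclusion, Limitations and Future Work}\label{sec:conclusion}
The excess-risk bound of Pal and Sulam follows from one fact about $T_\theta$, used first at margin $\tau$ and then at margin $\frac12$.

Like the original theorems, ours concern the score $h*p_\alpha$. The conditional probability of the label given a noisy input is $((hp_X)*p_\alpha)/(p_X*p_\alpha)$, which in general is a different function. Bounds for that score would be a natural next step. We have not treated the extension to inexact training in Appendix~G of \citet{pal}, and we do not claim that \eqref{eq:sum} is an equality on $\HH_1$.

\appendix

\section{Proof of Theorem~\ref{thm:hurts}}\label{app:hurts}
\hurts*
\begin{proof}
Let $I$ be a finite union of at least two closed balls, each of radius at least $\zeta$, with centers on the first coordinate axis and smallest pairwise distance $\zeta$. Take any bounded domain $\X\supseteq I$, and let
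\[
\HH_1=\big\{(\tfrac12+\tau)\one_I:\ 0<\tau<\tfrac12\big\}.
\]
Write $u_\theta=\one_I*p_\theta$. This function is continuous, as is the convolution of any indicator with $p_\theta$.

\paragraph{No Majority Outside $I$.}
We claim that $u_\theta(x)<\frac12$ for $x\notin I$ and $0<\theta<\zeta$. If $B(x,\theta)$ meets at most one of the balls, this holds because that ball lies in a closed half-space not containing $x$.

Otherwise, the interval $(x_1-\theta,x_1+\theta)$ contains a whole gap between the projections of consecutive balls onto the axis. The gap is longer than $\theta$, so it has the form $(x_1-s,x_1+t)$ with $0<s,t<\theta$ and $s+t>\theta$. For $U\sim p_\theta$, the function $G(t)=\PP(0<U_1<t)$ is concave on $[0,\theta]$, since the cross-sections of a ball do not grow away from its center. As $G(0)=0$ and $G(\theta)=\frac12$, we get
\[
1-u_\theta(x)\ge G(s)+G(t)\ge\frac{s+t}{2\theta}>\frac12 .
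\]

\paragraph{Comparing the Risks.}
By the claim and continuity, $h*p_\alpha=(\frac12+\tau)u_\alpha$ is less than $\frac12$ both outside $I$ and on $\partial I$. Hence $T_\alpha h=\one_J$ for a closed set $J$ in the interior of $I$, and $w=\one_J*p_\beta$ satisfies $w\le u_\beta$. The smoothed classifiers with and without augmentation are $\psi(w)$ and $\psi(u_\beta)$. They differ exactly on $E=\{w<\frac12\le u_\beta\}$, and $E\subseteq I$ by the claim. On $E$ their conditional error probabilities are $\frac12+\tau$ and $\frac12-\tau$, so
\[
\Delta_{\alpha,\beta}(h)-\Delta_{0,\beta}(h)=2\tau\,p_X(E).
\]

\paragraph{Strictness.}
The open set $\{u_\beta>\frac12\}$ is bounded and contains the centers of the balls, so it has a boundary point $z$, where $u_\beta(z)=\frac12$. The ball $B(z,\beta)$ therefore meets both $I$ and its complement, and so contains a point of $\partial I$. The open set $B(z,\beta)\setminus J$ is a neighborhood of that point and meets $I$ in positive volume. Thus $w(z)<u_\beta(z)=\frac12$. It follows that $\{w<\frac12<u_\beta\}$ is a nonempty open subset of $E$, and $p_X(E)>0$.
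\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\mainbound*

\begin{lemma}[One step]\label{lem:step}
Let $p_\theta$ be nice. If a score $f$ has label $y$ with margin $\tau$ on $B(c,\omega)$, then $T_\theta f$ has label $y$ with margin $\frac12$ on $B(c,\omega-r_\theta(\tau))$.
\end{lemma}

\begin{proof}
Fix $x$ in the smaller ball. We must show that $(T_\theta f)(x)=y$. Put $r=r_\theta(\tau)$ and $s=\omega-\|x-c\|>r$. Whenever $\|U\|<s$, the point $x+U$ lies in $B(c,\omega)$.

If this happens almost surely, then $f(x+U)$ lies almost surely in the interval $\psi^{-1}(y)$, and so does its mean. Otherwise $p_\theta$ is positive at some point of norm at least $s$. Being nice, it is then positive on the shell $r<\|u\|<s$. With $f_1=f$ and $f_0=1-f$, we obtain
\[
\E f_y(x+U)\ \ge\ (\tfrac12+\tau)\,\PP(\|U\|<s)\ >\ (\tfrac12+\tau)\,\PP(\|U\|\le r)\ \ge\ \tfrac12 .
\]
In both cases $\psi(\E f(x+U))=y$.
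\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:step} to $h$ with margin $\tau_k$, and then to $T_\alpha h$ with margin $\frac12$. This gives
\[
T_\beta T_\alpha h=y_k=\psi(h)\qquad\text{on }B\big(c_k,\ \omega_k-r_\alpha(\tau_k)-r_\beta(\tfrac12)\big).
\]
The risks of two classifiers differ by at most the probability that they disagree, which proves \eqref{eq:union}. Balls contained in different regions $I_k$ are disjoint, which gives \eqref{eq:sum}.
\end{proof}

\section{Proof of Theorem~\ref{thm:helps}}\label{app:helps}
\helps*
\begin{proof}
For $\frac{\zeta}{16d}\le a<\frac{\zeta}{8d}$, let $h_a$ be $0$ where $a<|x_1|<\frac\zeta2$ and $1$ on the rest of $\X$. These functions form $\HH_2$. Each has three positive regions, and the outer two are at distance $\zeta$. Choose any positive density on $\X$ with $p_X(A)>\frac12$, where
\[
A=\big\{x\in B(0,\beta):\ |x_1|\le\tfrac{\zeta}{16d}\big\}.
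\]
For each $h=h_a$, the label is almost surely $1$ on $A$.

A slab of width $t$ occupies at most a fraction $dt/(2\theta)$ of any ball of radius $\theta$. Indeed, if the central cross-section of the ball has measure $S$, then the slab cuts out volume at most $tS$, while the ball contains a double cone of volume $2\theta S/d$.

\paragraph{Without Augmentation.}
For $x\in A$ we have $B(x,\beta)\subseteq B(0,\frac\zeta2)$. The positive points of $B(x,\beta)$ thus lie in a slab of width $2a$, and make up a fraction at most $da/\beta<\frac12$. So $T_\beta T_0h=0$ on $A$, and $R(T_\beta T_0h)\ge p_X(A)>\frac12$.

\paragraph{With Augmentation.}
For $z\in B(0,\frac\zeta2)$ we have $B(z,\alpha)\subseteq\X$. The negative points of $B(z,\alpha)$ thus lie in a slab of width $\zeta$, and make up a fraction at most $2d\zeta<\frac12$. So $T_\alpha h=1$ on $B(0,\frac\zeta2)$, and hence $T_\beta T_\alpha h=1$ on $A$. Therefore $R(T_\beta T_\alpha h)\le1-p_X(A)<\frac12$.
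\end{proof}

\end{document}
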